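# The Geometry of Robust Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Markov Decision Processes (MDPs) are a standard model for planning under safety requirements, and a linear program solves them. That program is lost when the requirements must hold for every transition kernel in a rectangular uncertainty set. In this paper, we determine the complexity of such robust constrained MDPs by decomposing the joint space of their value functions state by state. With one objective and one constraint, planning over stationary policies is complete for the existential theory of the reals. This holds for contamination and total variation sets of any fixed radius, and the hardness extends to Kullback–Leibler and $\chi^2$ balls. Unless P = NP, no efficient algorithm that returns a stationary policy improves by more than a constant factor on the worst-case error of ignoring the uncertainty. In contrast, policies with finite memory admit a fully polynomial approximation scheme for any fixed number of constraints. Finally, the same construction settles the complexity of PCTL model checking for interval Markov chains.

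## 1 Introduction

A constrained MDP asks for a policy that earns a high return while keeping other returns above prescribed levels. Stationary policies suffice for this task, and a linear program over occupancy measures finds an optimal one (Altman, 1999).

Robust constrained MDPs (RCMDPs) require the levels to be met under every kernel in an uncertainty set (Russel et al., 2020). Without constraints, rectangular uncertainty sets are handled by dynamic programming (Iyengar, 2005; Wiesemann et al., 2013). A line of work has asked whether the two tractable problems stay tractable when combined (Y. Wang et al., 2022; Kitamura et al., 2025; Ma et al., 2025). The strongest negative answer we know is NP-hardness for finite uncertainty sets chosen by the reduction (Kitamura et al., 2026). It leaves open the exact complexity, the accuracy attainable for the usual small balls, and the complexity for richer policies.

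The obstacle is that each reward has its own worst-case kernel, so a policy has no single occupancy measure. We therefore work with value functions. K. Wang et al. (2022) showed that the robust value space of one reward is an intersection, over states, of unions of conic hypersurfaces. We apply their decomposition to several rewards at once. With two rewards, each state becomes a point in the plane, and a decision becomes a collinearity condition. Uncertain transitions then act as penalties that force these conditions to encode polynomial equations.

This view gives three results.

1. With a single constraint, exact planning over stationary policies is $\exists\mathbb R$-complete, however small the radius (Theorem 4.3).
2. For contamination and total variation sets, the best error attainable in polynomial time with stationary policies is within a factor 32 of the guarantee for the nominal linear program, unless P = NP (Theorem 4.4).
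3. With finite memory and a fixed number of constraints, any error $\varepsilon$ is attainable in time polynomial in the input size, $1/\varepsilon$ and the effective horizon (Theorem 4.5).

The constructions are specified in Appendix A, and every proof is in Appendix B.

## 2 Preliminaries

Section 2.1 defines the problem and Section 2.2 the uncertainty models. Section 2.3 states the decomposition on which the paper rests.

*Notations.* Vector inequalities are coordinate-wise. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$, and $\Delta_{\mathcal X}$ for the distributions on $\mathcal X$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities. It contains NP, and its complement class is $\forall\mathbb R$. All numerical inputs are rational.

### 2.1 Robust Constrained Markov Decision Processes

An RCMDP has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, a discount $\gamma\in(0,1)$, and an initial distribution $p_0$. It has rewards $r^1,\dots,r^m$ with values in $[0,1]$ and thresholds $b_1,\dots,b_m$. The uncertainty set $\mathcal P=\prod_s\mathcal P_s$ is nonempty, compact and $s$-rectangular, with $\mathcal P_s\subseteq(\Delta_{\mathcal S})^{\mathcal A}$. It is $(s,a)$-rectangular if each $\mathcal P_s$ is a product over actions.

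For a stationary randomized policy $\pi$, let $V_i^\pi(s)$ be the least expected discounted sum of $r^i$ from $s$ over all kernels in $\mathcal P$. It is the unique fixed point of the monotone contraction

$$
(T_i^\pi v)(s)=\min_{P_s\in\mathcal P_s}\sum_a\pi_{s,a}\big(r^i_{s,a}+\gamma\langle P_{s,a},v\rangle\big)
$$

(Wiesemann et al., 2013). Put $J_i(\pi)=\langle p_0,V_i^\pi\rangle$. A policy is *$\varepsilon$-feasible* if $J_i(\pi)\ge b_i-\varepsilon$ for all $i$, and *feasible* if this holds with $\varepsilon=0$. For $m=2$, feasibility is the decision version of maximizing one objective under one constraint. Policies are stationary until Section 4.4.

### 2.2 Uncertainty Models

Our lower bounds use $(s,a)$-rectangular sets obtained by applying one rule to every row $\bar p$ of a nominal kernel.

The two *global models* of radius $R\in(0,1)$ are the contamination set $\{(1-R)\bar p+Rq: q\in\Delta_{\mathcal S}\}$ and the total variation ball $\{p\in\Delta_{\mathcal S}:\tfrac12\|p-\bar p\|_1\le R\}$.

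A *local model* of width $\rho\in(0,\tfrac12]$ is any rule with two properties. It leaves point masses unchanged. It replaces the uniform distribution on two states by all distributions on those states with probabilities in $[\tfrac12-\rho,\tfrac12+\rho]$.

For $0<\tau\le1$, the balls $\{p:\mathrm{KL}(p\|\bar p)\le\tau\}$ and $\{p:\chi^2(p\|\bar p)\le\tau\}$ are local models with $\rho\ge\sqrt\tau/2$. Any $\ell_p$ ball restricted to the nominal support is also a local model. The width may be irrational.

### 2.3 The Joint Value Space

For a state $s$ and a distribution $\pi_s\in\Delta_{\mathcal A}$, define

$$
\mathcal C^{\pi_s}_{i,-}=\{v: v(s)\le (T_i^\pi v)(s)\},\qquad
C^{\pi_s}_i=\{v: v(s)=(T_i^\pi v)(s)\}.
$$

K. Wang et al. (2022, Section 4) show that the first set is a translated convex cone and the second is its surface. Both depend only on the extreme points of the convex hull of $\mathcal P_s$. Their decomposition is the case $m=1$ of the identity below, and it extends directly.

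**Lemma 2.1.** *The joint value space satisfies*

$$
\{(V_1^\pi,\dots,V_m^\pi):\pi\text{ stationary}\}
=\bigcap_{s\in\mathcal S}\ \bigcup_{\pi_s\in\Delta_{\mathcal A}}C_1^{\pi_s}\times\dots\times C_m^{\pi_s}.
$$

*Moreover, $\pi$ is feasible if and only if, for each $i$, some $v_i\in\bigcap_s\mathcal C^{\pi_s}_{i,-}$ has $\langle p_0,v_i\rangle\ge b_i$.*

## 3 The Non-robust Value Space with Two Rewards

We begin without uncertainty. Take a deterministic MDP with discount $\beta$ and two rewards, which in this section may have either sign. Let $s_a$ be the successor of $s$ under action $a$, and let $U^\pi(s)\in\mathbb R^2$ be the pair of values at $s$. By Lemma 2.1, a family of points $U(s)$ comes from a policy exactly when

$$
U(s)\in\operatorname{conv}\{r_{s,a}+\beta U(s_a):a\in\mathcal A\}\quad\text{for every }s. \tag{1}
$$

With one reward, (1) places a number between other numbers, which is why the value space is a polytope (Dadashi et al., 2019). With two rewards and two actions, it makes three points collinear. This is a quadratic condition, and we use it to encode the following problem.

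**Lemma 3.1.** *It is $\exists\mathbb R$-hard to decide whether a system of equations of the forms*

$$
xy=1,\qquad x+y+2z=c\quad(c\in\{5,6\}) \tag{2}
$$

*has a solution with all variables in $[\tfrac12,2]$.*

Each equation is represented by three lines that move with the variables and meet in one point exactly when the equation holds. The value of a *pivot* state slides along the first line. Two *test* states compare it with the other two lines.

A constraint can only bound a value from below, so this gadget gives only an inequality. Its mirror image gives the opposite inequality. Together they ensure that any surplus at a test is paid for by a proportional deficit.

**Theorem 3.2.** *Fix a rational $\beta\in(0,1)$. From a system (2) one can build in polynomial time a deterministic MDP with two actions, two rewards, an absorbing state $o$ of reward zero, and a set $\mathcal T$ of test states, such that:*

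1. *$U^\pi(s)\ge0$ for every $\pi$ and every $s\notin\mathcal T$.*
2. *With $K=2\cdot10^5$, every $\pi$ satisfies*
$$
\sum_{t\in\mathcal T}\sum_{i=1}^2U_i^\pi(t)^+\le K\sum_{t\in\mathcal T}\sum_{i=1}^2U_i^\pi(t)^-.
$$
3. *The system has a solution in $[\tfrac12,2]$ if and only if some $\pi$ has $U^\pi(t)=0$ for all $t\in\mathcal T$.*

## 4 Complexity of RCMDPs

### 4.1 Conic Hypersurfaces as Penalties

An ordinary constraint sees only an average of the test values, in which surpluses hide deficits. A robust constraint weighs deficits more heavily, because the cone at an uncertain state has several faces. In a global model, the extreme kernels send mass to a single state, so the lowest value anywhere becomes visible.

**Lemma 4.1.** *Consider a deterministic nominal kernel and a global model of radius $R$. Let $U_i^\pi$ be the nominal value with discount $\beta=\gamma(1-R)$. Then*

$$
V_i^\pi(s)=U_i^\pi(s)+\frac{\gamma R}{1-\gamma}\min_{s'}U_i^\pi(s').
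$$

For a local model we use *coin states*. A coin state has reward zero and, under every action, moves nominally to one of two states with equal probability. Its cone has two faces, which meet where the two successors have equal values.

**Lemma 4.2.** *In a local model of width $\rho$, a coin state $s$ with successors $s',s''$ satisfies*

$$
V_i^\pi(s)=\gamma\Big(\tfrac12\big(V_i^\pi(s')+V_i^\pi(s'')\big)-\rho\,\big|V_i^\pi(s')-V_i^\pi(s'')\big|\Big).
$$

### 4.2 Exact Planning

The penalty of Lemma 4.1 enforces all the tests directly. The penalty of Lemma 4.2 does so after a bounded number of repetitions. It vanishes at a solution, so the reduction never needs the exact value of $\rho$.

**Theorem 4.3.** *Fix a rational $\gamma\in(0,1)$, and fix either a global model of rational radius or a local model. Deciding whether an RCMDP has a feasible stationary policy is $\exists\mathbb R$-hard, even with $m=2$ and two actions.*

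*For every $m$, the problem is in $\exists\mathbb R$ when each $\mathcal P_s$ is given by rational linear inequalities, possibly with auxiliary variables. In particular, it is $\exists\mathbb R$-complete for both global models, even with a deterministic nominal kernel.*

Unless $\mathrm{NP}=\exists\mathbb R$, the linear program for constrained MDPs therefore cannot be replaced by any mixed-integer linear program computable in polynomial time.

### 4.3 Approximate Planning

Exact hardness could be caused by very small differences in value, so we next ask what accuracy can be reached. The simplest method is to solve the nominal constrained MDP. Its error is at most

$$
\Gamma=\frac{\gamma R}{(1-\gamma)(1-\gamma+\gamma R)}.
$$

**Theorem 4.4.**

1. *Suppose the nominal kernel lies in $\mathcal P$, and every row of every kernel in $\mathcal P$ is within total variation distance $R$ of the nominal row. If a feasible policy exists, a $\Gamma$-feasible stationary policy can be found in polynomial time.*
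2. *Fix rationals $\gamma\in[\tfrac12,1)$ and $R\in(0,\tfrac12]$, and a global model of radius $R$. For $m=2$, it is NP-hard to distinguish instances with a feasible stationary policy from instances with no $(\Gamma/32)$-feasible one.*
3. *Fix a rational $\gamma\in(0,1)$ and a local model of width $\rho$. The same holds with $\gamma^2\rho/32$ in place of $\Gamma/32$.*

For global models, the bounds match in both the radius and the discount. KL and $\chi^2$ balls of radius $\tau\le1$ lie within total variation distance $\sqrt{\tau/2}$ of their centers, by Pinsker's inequality. At fixed discount, the best error attainable in polynomial time for these balls is thus $\Theta(\sqrt\tau)$, unless P = NP.

### 4.4 Planning with Memory

Both lower bounds rely on a stationary policy assigning one point to each state, shared by all its predecessors. Memory removes this coupling. A state may then carry a set of points, from which each predecessor chooses separately. The remaining condition at a state is the convex one that defines $\mathcal C_{i,-}^{\pi_s}$.

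For history-dependent policies, we define $J_i$ against a nature that chooses $P_s\in\mathcal P_s$ at each step after seeing the history. For stationary policies this agrees with Section 2.1. A guarantee against this nature also holds for every fixed kernel.

**Theorem 4.5.** *Fix $m$. Suppose that linear functions can be minimized over each $\mathcal P_s$ to accuracy $\eta$ in time polynomial in the input size and $\log(1/\eta)$. There is an algorithm, polynomial in the input size, $1/\varepsilon$ and $1/(1-\gamma)$, that does one of the following:*

- *returns an $\varepsilon$-feasible randomized policy with at most $\big(1+3\varepsilon^{-1}(1-\gamma)^{-2}\big)^m$ memory states;*
- *correctly reports that no policy, stationary or history-dependent, is feasible.*

The assumption holds for the global models, for KL and $\chi^2$ balls, and for polytopes. The proof also covers maximizing $J_1$ under the remaining constraints.

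## 5 Discussion

### 5.1 Assumptions That Do Not Remove the Hardness

Convergence analyses often assume strict feasibility and an initial distribution of full support. Let $\kappa$ be the gap in part 2 or 3 of Theorem 4.4. Mixing the uniform distribution into $p_0$ with weight at most $(1-\gamma)\kappa/8$ changes each $J_i$ by at most $\kappa/8$. Lowering the thresholds by about $\kappa/4$ then makes feasible instances strictly feasible and leaves a gap of at least $\kappa/2$.

A clock does not help either, since each state with a real choice in part 3 can be visited at only one time. Nor does drawing a Markov policy at random before the start. Equation (5) in the proof then holds with each $y_{B,i}$ replaced by its expectation, and the bound on their average holds for every policy drawn. One bit of memory about the past, however, makes all those instances feasible.

### 5.2 Model Checking Interval Markov Chains

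An interval Markov chain gives an interval for each transition probability. Under the once-and-for-all semantics, it satisfies a formula of the logic PCTL if every Markov chain within the intervals does. Sen et al. (2006) showed that this problem is NP-hard, coNP-hard and in PSPACE. A similar gap arises for synthesizing a stationary randomized policy that satisfies a PCTL formula in an MDP (Baier et al., 2004; Kučera and Stražovský, 2005). Theorem 3.2 closes both gaps. Let

$$
\psi=\mathsf P_{\ge1}\Big[\mathsf X\big(\mathsf P_{\ge1/2}[\mathsf F\,\mathit{goal}_1]\wedge\mathsf P_{\ge1/2}[\mathsf F\,\mathit{goal}_2]\big)\Big].
$$

It says that from every successor, each goal is reached with probability at least $\tfrac12$.

**Corollary 5.1.** *For PCTL with the next and until operators, model checking interval Markov chains is $\forall\mathbb R$-complete, and stationary randomized synthesis in MDPs is $\exists\mathbb R$-complete. Hardness holds for the fixed formulas $\neg\psi$ and $\psi$, respectively.*

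## 6 Related Works

The value polytope is due to Dadashi et al. (2019). The state-wise decomposition, the conic hypersurfaces and the role of extreme points are due to K. Wang et al. (2022), who consider neither constraints nor complexity. Anderson and Montúfar (2026) describe the semialgebraic value space that arises from partial observation.

For RCMDPs, Y. Wang et al. (2022) study the contamination model and show that robust occupancy measures can form a non-convex set. Ma et al. (2025) show that strong duality can fail. Kitamura et al. (2025) propose an epigraph method based on subgradient dominance. Kitamura et al. (2026), the closest earlier work, give counterexamples to that property. They also prove that approximate planning is NP-hard with finite $(s,a)$-rectangular sets and finitely many costs, so NP-hardness alone is not new here. Our lower bounds add completeness for $\exists\mathbb R$, standard balls of every fixed radius, and the tight order of the error. Song and Marrero (2026) reduce Max-Cut to a verification problem for set-valued policies under rectangular uncertainty.

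Completeness for $\exists\mathbb R$ is known for parametric Markov chains, where states share parameters (Junges et al., 2021), and for constrained stationary equilibria of games (Hansen and Sølvsten, 2020). Encoding arithmetic by incidences goes back to von Staudt and Mnëv (1988). We also use reward shaping (Ng et al., 1999).

The method behind Theorem 4.5, storing promised future values, is classical (Spear and Srivastava, 1987; Abreu et al., 1990). Related methods appear for multi-objective games (Chen et al., 2013) and constrained planning (McMahan, 2025). Ganguly and Ghosh (2025) observe that Markov policies can be suboptimal in RCMDPs, and augment the state with a remaining budget over a finite horizon. Theorem 4.5 gives a polynomial running time for discounted $s$-rectangular sets, with a guarantee relative to all history-dependent policies.

## 7 Conclusion and Future Work

We have determined the complexity of RCMDPs from the geometry of their joint value space. One robust constraint makes stationary planning as hard as solving polynomial systems, and hard to approximate beyond the order of the nominal error. Finite memory makes approximation tractable again.

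Some questions remain. We do not know the optimal constant in Theorem 4.4, and for KL balls we prove hardness without membership in $\exists\mathbb R$. The algorithm of Theorem 4.5 is exponential in $m$, and we do not know the least memory needed for a given accuracy.

## A Details of the Constructions

A state described with fewer actions than the others has its actions duplicated. The state $o$ is always absorbing with reward zero.

### A.1 The MDP of Theorem 3.2

We use the linear coordinates $[\xi,\eta]=(\eta+\xi,\ \eta-\xi)$ on $\mathbb R^2$. Each equation has the following parameters.

| Equation | $q$ | $(f_1,g_1,h_1)$ | $(f_2,g_2,h_2)$ |
|---|---|---|---|
| $x+y+2z=c$ | $z-c-2$ | $(x+c+2,\ 1,\ 0)$ | $(y+2,\ -1,\ 0)$ |
| $xy=1$ | $x-\frac{25}4$ | $(6,\ \frac14,\ 0)$ | $(y+2,\ \frac94,\ 1)$ |

Each of $q,f_1,f_2$ is either a constant or one variable plus a constant. We denote the constant parts by $q^0,f_1^0,f_2^0$.

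**Variables.** Each variable $x$ has a state $s_x$ with two actions. Both lead to $o$, with rewards $[\tfrac12,0]$ and $[2,0]$. A delay state $d_x$ leads to $s_x$ with reward zero.

**Pivots.** Each equation has one pivot for each sign $\sigma\in\{1,-1\}$. Its first action leads to $o$ with reward zero. Its second action leads to the state of the variable in $q$, with reward $\beta[q^0,\sigma]$.

**Tests.** Each equation has four tests, indexed by $\sigma$ and $j\in\{1,2\}$. The first action leads to the pivot of sign $\sigma$, with reward $\beta^2[-g_j,\sigma h_j]$. The second has reward $\beta^2[f_j^0,-\sigma]$. It leads to the delay state of the variable in $f_j$, or to $o$ if $f_j$ is constant.

**Shaping.** Let $\Phi=(0,0)$ at the tests and at $o$, and $\Phi=(10,10)$ elsewhere. As a last step, add $\Phi(s)-\beta\Phi(s_a)$ to every reward $r_{s,a}$.

### A.2 The RCMDPs of Theorem 4.4

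The input is a family of four-element sets. A two-coloring of the elements *splits* a set if the set receives both colors. Each element $u$ has a state with two actions, and $x_u$ denotes the probability of the first. For each set $B$ and each $i\in\{1,2\}$, a *selector* state has one action leading to each $u\in B$.

Let $y_{B,1}$ be the mean of $x_u$ under the action distribution at selector $(B,1)$. Let $y_{B,2}$ be the mean of $1-x_u$ under that at selector $(B,2)$. Then

$$
y_{B,1}\le\max_{u\in B}x_u,\qquad y_{B,2}\le1-\min_{u\in B}x_u. \tag{3}
$$

If some coloring splits every set, a deterministic policy makes every $y_{B,i}$ equal to 1.

**Global models.** Let $\beta=\gamma(1-R)$, and let $L$ be the least integer with $\beta^L\le\tfrac12$. Two absorbing states $\top$ and $\bot$ have rewards $(1,\tfrac12)$ and $(\tfrac12,1)$. The first and second actions of an element lead to $\top$ and $\bot$, with those same rewards.

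Selector $(B,i)$ is the last state of its own path of $L$ states. All states of this path have reward 0 in coordinate $i$ and 1 in the other coordinate. The initial state is $\top$, and $b_i=r^i_\top/(1-\beta)+\Gamma\beta^L$.

**Local models.** The two actions of an element lead to $o$, with rewards $(1,0)$ and $(0,1)$. Selectors have reward zero. Two reference states lead to $o$, the first with reward $(\gamma,0)$ and the second with reward $(0,\gamma)$.

For each $(B,i)$, a coin state has as successors selector $(B,i)$ and the $i$-th reference state. The initial distribution is uniform on the coin states, and $b_1=b_2=\gamma^2/2$.

## B Proofs

**Proof of Lemma 2.1.** The set $\bigcap_sC_i^{\pi_s}$ consists of the fixed points of $T_i^\pi$, so it equals $\{V_i^\pi\}$. The joint value space is therefore $\bigcup_\pi\bigcap_s\prod_iC_i^{\pi_s}$. The term for $s$ depends only on $\pi_s$, and these distributions are chosen independently, so the union and intersection commute.

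For the second claim, a feasible policy admits $v_i=V_i^\pi$. Conversely, $v_i\le T_i^\pi v_i$ implies $v_i\le V_i^\pi$ by monotone iteration. ∎

**Proof of Lemma 3.1.** Abrahamsen et al. (2022) prove that it is $\exists\mathbb R$-complete to decide whether a system of equations $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\tfrac12,2]$.

Replace $x=1$ by $x\cdot x=1$, and add a variable $u$ with $u\cdot u=1$. Replace each $x+y=z$ by $x+y+2w=5$ and $z+u+2w=6$, with $w$ fresh. These two equations imply $x+y=z$. Conversely, $x+y=z$ forces $z\in[1,2]$, so $w=(5-z)/2$ is in range. ∎

**Proof of Theorem 3.2.** Shaping adds $\Phi$ to every value function, because the added rewards telescope. We may therefore compute values before shaping, and the test values are unaffected.

*Values.* A policy determines a number $x\in[\tfrac12,2]$ for each variable through $U(s_x)=[x,0]$, and every assignment arises this way. Then $U(d_x)=\beta[x,0]$.

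Fix an equation. If pivot $\sigma$ takes its second action with probability $\lambda_\sigma$, its value is $\beta\lambda_\sigma[q,\sigma]$. Since $|q|\le7.5$, all these values have coordinates of absolute value below 10. This proves part 1.

Suppose test $(\sigma,j)$ takes its second action with probability $\mu$. Its value is $\beta^2X$, where

$$
X=(1-\mu)Y+\mu Z,\qquad Y=[\lambda_\sigma q-g_j,\ \sigma(\lambda_\sigma+h_j)],\qquad Z=[f_j,-\sigma].
$$

The table gives $f_j\in[\tfrac52,10]$. All coordinates of $Y$ and $Z$ have absolute value at most 12.

*Residuals.* Define $e_j(\lambda)=\lambda(q+f_j)+h_jf_j-g_j$. Then $e_1(\lambda)=\lambda A_1-B_1$ and $e_2(\lambda)=B_2-\lambda A_2$, with the following coefficients.

| Equation | $A_1$ | $B_1$ | $A_2$ | $B_2$ | $D=A_1B_2-A_2B_1$ |
|---|---|---|---|---|---|
| $x+y+2z=c$ | $x+z$ | $1$ | $c-y-z$ | $1$ | $x+y+2z-c$ |
| $xy=1$ | $x-\frac14$ | $\frac14$ | $\frac{17}4-x-y$ | $y-\frac14$ | $xy-1$ |

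In both rows, $A_1,A_2\in[\tfrac14,5]$ and $0<B_1\le A_1$. For every $\lambda$ we have $A_2e_1(\lambda)+A_1e_2(\lambda)=D$. Put $E_{\sigma,j}=\sigma e_j(\lambda_\sigma)$. Summing over the two signs gives

$$
\sum_{\sigma=\pm1}\big(A_2E_{\sigma,1}+A_1E_{\sigma,2}\big)=D-D=0. \tag{4}
$$

For test $(\sigma,j)$, define the linear functional

$$
\ell(X)=\tfrac12(f_j+\sigma)X_1+\tfrac12(f_j-\sigma)X_2.
$$

Its weights lie in $[\tfrac34,\tfrac{11}2]$ and sum to at most 10. Since $\ell([\xi,\eta])=f_j\eta+\sigma\xi$, we have $\ell(Z)=0$ and $\ell(Y)=E_{\sigma,j}$. Hence $\ell(X)=(1-\mu)E_{\sigma,j}$.

*Part 2.* Let $\nu\ge0$ be the largest negative part among the eight coordinates of the four vectors $X$ of this equation. We claim that each coordinate is at most $22000\nu$. If $\nu>1$, this follows from the bound 12.

Suppose $\nu\le1$. The second coordinate of $Z$ is $-\sigma-f_j\le-\tfrac32$, so

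$$
-1\le X_2\le12(1-\mu)-\tfrac32\mu.
$$

This gives $1-\mu\ge\tfrac1{27}$ at each of the four tests. Since $\ell(X)\ge-10\nu$, every $E_{\sigma,j}$ is at least $-270\nu$. The four coefficients in (4) lie in $[\tfrac14,5]$, so

$$
E_{\sigma,j}\le4\cdot3\cdot5\cdot270\,\nu=16200\,\nu.
$$

Thus $\ell(X)\le16200\nu$. Each coordinate of $X$ is then at most $\tfrac43(16200+\tfrac{11}2)\nu\le22000\nu$, as claimed.

The eight positive parts therefore sum to at most $K\nu$, and $\nu$ is at most the sum of the eight negative parts. Multiplying by $\beta^2$ and summing over equations proves part 2.

*Part 3.* If all tests vanish, then $\nu=0$ for every equation. The bounds above give $E_{\sigma,j}=0$, hence $D=0$, so the equation holds.

Conversely, take a solution and set $\lambda_\sigma=B_1/A_1\in(0,1]$ for both signs. Then $e_1(\lambda_\sigma)=0$, and $D=0$ gives $e_2(\lambda_\sigma)=0$. It follows that $Y=-(\lambda_\sigma+h_j)Z$. The choice $\mu=(\lambda_\sigma+h_j)/(1+\lambda_\sigma+h_j)$ makes $X=0$. ∎

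**Proof of Lemma 4.1.** Around a point mass at $s_a$, both global models equal $\{p:p(s_a)\ge1-R\}$. Therefore

$$
(T_i^\pi v)(s)=\sum_a\pi_{s,a}\big(r^i_{s,a}+\beta v(s_a)\big)+\gamma R\min_{s'}v(s').
$$

For a constant $c$, this map sends $U_i^\pi+c$ to $U_i^\pi+\gamma c+\gamma R\min_{s'}U_i^\pi(s')$. The stated constant thus gives a fixed point, which is unique. ∎

**Proof of Lemma 4.2.** The minimum in $T_i^\pi$ is attained at the extreme point that puts probability $\tfrac12+\rho$ on the successor of lower value. ∎

**Proof of Theorem 4.3.** We first use signed rewards and the thresholds $b_1=b_2=0$.

*Global models.* Take the MDP of Theorem 3.2 with $\beta=\gamma(1-R)$ as the nominal model, and start at $o$. By Lemma 4.1,

$$
J_i(\pi)=\frac{\gamma R}{1-\gamma}\min_sU_i^\pi(s).
$$

So $\pi$ is feasible exactly when $U^\pi\ge0$ at every state. By parts 1 and 2 of Theorem 3.2, this holds exactly when all tests vanish. Part 3 completes the reduction.

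*Local models.* Take $\beta=\gamma$. The rows of this MDP are point masses, so $V^\pi=U^\pi$ on its states. Fix an integer $L$ with $(1+2\rho)^L>K$, which depends only on the model.

In front of each test $t$, add a chain of $L$ coin states. Each has $o$ as one successor. Its other successor is the next coin state, or $t$ at the end of the chain. Let $p_0$ be uniform on the first states of the chains. Applying Lemma 4.2 along each chain, and then part 2 of Theorem 3.2, gives

$$
\begin{aligned}
J_1(\pi)+J_2(\pi)
&=\frac{(\gamma/2)^L}{|\mathcal T|}\sum_{t,i}\Big((1-2\rho)^LU_i^\pi(t)^+-(1+2\rho)^LU_i^\pi(t)^-\Big)\\
&\le\frac{(\gamma/2)^L}{|\mathcal T|}\big(K-(1+2\rho)^L\big)\sum_{t,i}U_i^\pi(t)^-.
\end{aligned}
$$

The last coefficient is negative. A feasible policy therefore has no negative test coordinate, and by part 2 all its tests vanish. Conversely, if all tests vanish, then $J_1=J_2=0$. Part 3 again completes the reduction.

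*Normalization.* Let $M$ bound the absolute values of the rewards. Replace each reward $r$ by $(r+M)/(2M)$ and each threshold by $1/(2(1-\gamma))$. This preserves feasibility and puts the rewards in $[0,1]$.

*Membership.* By Lemma 2.1, we may quantify existentially over $\pi,v_1,\dots,v_m$. The condition $v_i\in\mathcal C^{\pi_s}_{i,-}$ bounds from below the value of a feasible, bounded linear program over $\mathcal P_s$. By duality, it holds exactly when some dual feasible point meets that bound. Quantifying over these points gives a polynomial-size system of degree at most two. Both global models have linear descriptions of polynomial size. ∎

**Proof of Theorem 4.4.** *Part 1.* A feasible policy meets the thresholds under the nominal kernel. The occupancy measure linear program therefore finds a stationary policy $\pi$ that meets them under that kernel (Altman, 1999).

Couple the runs of $\pi$ under the nominal kernel and under any $P\in\mathcal P$. While the states agree, use the same actions and maximally coupled transitions. The runs agree through time $t$ with probability at least $(1-R)^t$. Their expected returns thus differ by at most

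$$
\sum_{t\ge0}\gamma^t\big(1-(1-R)^t\big)=\Gamma.
$$

For parts 2 and 3 we use a theorem of Håstad (2001). For every $\eta>0$, it is NP-hard to distinguish families of four-element sets that can all be split from families in which no coloring splits more than a fraction $\tfrac78+\eta$. We take that fraction to be $\tfrac9{10}$, and use the instances of Appendix A.2.

*Part 2.* Here $\beta\ge\tfrac14$, so the minimality of $L$ gives $\tfrac18<\beta^L\le\tfrac12$. Let $H=1/(1-\beta)$, and let $U$ be the nominal value with discount $\beta$.

At an element, $U(u)=\tfrac H2(1+x_u,\ 2-x_u)$. At the first state of path $(B,i)$, coordinate $i$ is therefore

$$
\tfrac12\beta^LH(1+y_{B,i})\le H/2.
$$

Later states of that path have a larger coordinate $i$. From any state outside the paths with index $i$, all future rewards in coordinate $i$ are at least $\tfrac12$, so $U_i\ge H/2$ there. Since $\Gamma=\gamma RH/(1-\gamma)$, Lemma 4.1 gives

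$$
b_i-J_i(\pi)=\tfrac12\Gamma\beta^L\big(1-\min_By_{B,i}\big).
$$

If all sets can be split, a feasible policy exists. If $\pi$ is $(\Gamma/32)$-feasible, then $1-y_{B,i}\le1/(16\beta^L)<\tfrac12$ for all $B$ and $i$. By (3), coloring each $u$ according to whether $x_u>\tfrac12$ splits every set.

*Part 3.* The two values at selector $(B,i)$ sum to $\gamma$, as do those at the $i$-th reference state. In each coordinate, these two states differ by $\gamma(1-y_{B,i})$ in absolute value. Lemma 4.2 gives

$$
J_1(\pi)+J_2(\pi)=\gamma^2\Big(1-2\rho\operatorname*{avg}_{B,i}\,(1-y_{B,i})\Big). \tag{5}
$$

If every $y_{B,i}$ equals 1, half the coin states have value $(\gamma^2,0)$ and half have value $(0,\gamma^2)$. The policy is then feasible.

Now suppose no coloring splits more than $\tfrac9{10}$ of the sets. Given a policy, draw $\theta$ uniformly from $[0,1]$ and color $u$ according to whether $x_u>\theta$. A set $B$ is split with probability $\max_{u\in B}x_u-\min_{u\in B}x_u$. By (3), this is at least $y_{B,1}+y_{B,2}-1$.

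The average in (5) is therefore at least $\tfrac1{20}$. Hence some $J_i$ is at most $\gamma^2/2-\gamma^2\rho/20$, and the policy is not $(\gamma^2\rho/32)$-feasible. ∎

**Proof of Theorem 4.5.** Let $\delta=\varepsilon(1-\gamma)/3$. Let $G$ be the set of vectors in $[0,1/(1-\gamma)]^m$ whose coordinates are multiples of $\delta$. Its size satisfies the stated memory bound. We write $\lfloor v\rfloor$ for rounding down to $G$.

*The algorithm.* We maintain sets $W_s\subseteq G$, initially equal to $G$. A *plan* at $s$ consists of $\alpha\in\Delta_{\mathcal A}$ and numbers $z_{a,s',w'}\ge0$ for $w'\in W_{s'}$, such that $\sum_{w'}z_{a,s',w'}=\alpha_a$ for all $a$ and $s'$. Its *margin* for $w\in W_s$ is

$$
\min_i\ \min_{P_s\in\mathcal P_s}\Big(\sum_a\alpha_ar^i_{s,a}+\gamma\sum_{a,s',w'}P_{s,a}(s')\,z_{a,s',w'}\,w'_i-w_i\Big).
$$

Plans form an explicit rational polytope. The margin is a minimum of affine functions of the plan with polynomially bounded coefficients, so it is concave and Lipschitz. By assumption it can be evaluated to any accuracy. The ellipsoid method maximizes such a function to any prescribed additive accuracy in polynomial time (Grötschel et al., 1988).

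We can therefore either certify that every plan has margin below $-\delta$, or find a plan with margin at least $-2\delta$. In the first case we delete $w$ from $W_s$ and examine all remaining pairs again. After at most $|\mathcal S||G|$ deletions, every remaining pair $(s,w)$ has a plan, over the final sets, with margin at least $-2\delta$.

Finally, we use linear programming to look for distributions $\zeta_s$ on $W_s$ with

$$
\sum_sp_0(s)\sum_w\zeta_s(w)\,w_i\ge b_i-\delta\quad\text{for all }i. \tag{6}
$$

If there are none, we report infeasibility. For fixed $m$, the running time is as claimed.

*Rounded values of policies are never deleted.* Fix any history-dependent policy $\pi$. For a history $\omega$ ending in $s$, let $V(\omega)$ be its vector of worst-case continuation values. Nature chooses its continuations after distinct histories independently, so

$$
V_i(\omega)=\min_{P_s\in\mathcal P_s}\sum_a\pi(a\mid\omega)\Big(r^i_{s,a}+\gamma\sum_{s'}P_{s,a}(s')V_i(\omega as')\Big).
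$$

This recursion has a unique bounded solution. For stationary $\pi$, that solution is $V_i^\pi(s)$.

Suppose $\lfloor V(\omega)\rfloor$ is still in $W_s$ for every $s$ and every history $\omega$ ending in $s$. For one such history, set $\alpha=\pi(\cdot\mid\omega)$, and put all of $z_{a,s',\cdot}$ on $\lfloor V(\omega as')\rfloor$. By the recursion, this plan has margin at least $-\gamma\delta$ for $\lfloor V(\omega)\rfloor$. So that vector cannot be the next one deleted.

By induction, none of these vectors is ever deleted. In particular, every $W_s$ stays nonempty. If $\pi$ is feasible, the point masses at $\lfloor V(s)\rfloor$ satisfy (6). A report of infeasibility is therefore correct.

*The returned policy.* Its memory is a vector $w\in W_s$, first drawn from $\zeta_s$. At $(s,w)$ it draws $a$ from $\alpha$ in the stored plan. On reaching $s'$, it draws the new memory $w'$ with probability $z_{a,s',w'}/\alpha_a$.

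Whatever nature does, even if it sees the memory, the margin bound gives

$$
\mathbb E\big[r^i_t+\gamma w_{t+1,i}\big]\ge\mathbb E[w_{t,i}]-2\delta.
$$

Multiply by $\gamma^t$ and sum over $t$. The bounded memory terms telescope, so (6) yields

$$
J_i\ge b_i-\delta-\frac{2\delta}{1-\gamma}\ge b_i-\varepsilon.
$$

To optimize, maximize the left side of (6) for $i=1$ subject to the other rows. The same argument puts $J_1$ at most $\varepsilon$ below the constrained optimum, with each constraint violated by at most $\varepsilon$. ∎

**Proof of Corollary 5.1.** Take the MDP of Theorem 3.2 with $\beta=\tfrac12$. Multiply its rewards by a positive constant so that they lie in $[-1,1]$.

Build an interval chain with a state for each $s$ and each pair $(s,a)$. From $s$, the transition to each $(s,a)$ has interval $[0,1]$. From $(s,a)$, move to $s_a$ with probability $\tfrac12$. Otherwise move to one of four absorbing states, one for each subset of the two goal labels. Choose it so that $\mathit{goal}_i$ is present with probability $(1+r^i_{s,a})/2$, independently for $i=1,2$. A new initial state moves uniformly to the tests.

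Chains within these intervals correspond to stationary policies $\pi$, and

$$
\Pr_s[\mathsf F\,\mathit{goal}_i]=\sum_{t\ge0}2^{-t-1}\,\frac{1+\mathbb E\,r^i_t}{2}=\frac12+\frac{U_i^\pi(s)}4.
$$

Thus $\psi$ holds at the initial state exactly when all tests are nonnegative. By Theorem 3.2, some chain satisfies $\psi$ exactly when the system (2) is solvable. Reading the intervals $[0,1]$ as choices of action gives the same reduction for MDPs.

For membership, guess the transition probabilities or the policy as real numbers. A PCTL formula is evaluated on the resulting chain by graph searches and linear systems, using polynomially many arithmetic operations and comparisons. Every problem with a polynomial-time verifier on the real RAM lies in $\exists\mathbb R$ (Erickson et al., 2020). This covers synthesis and the complement of model checking. ∎
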